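# N-PERSON DIFFERENTIAL GAMES: A SHORT PROOF OF THE PENALTY THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen, Mills, Zheng and Shaw proved, under convexity, smoothness and smallness assumptions, that penalizing the linear state equations of an N-person differential game causes an error of first order in the penalty parameters. We give a short proof under the same assumptions. Their min-max functional is an integral whose second derivative is Lipschitz in the $L^2$ operator norm, and this forces it to be quadratic. With the residuals of the state equations as coordinates, the penalized problem is then solved by one geometric series, and its stationary point is unique in the whole space. If the functional is only $C^2$ near the solution, one contraction in the same coordinates gives the same estimates, with local uniqueness.

## §0. Introduction

In [5], Chen and Zheng described the equilibrium strategies of an N-person differential game by a constrained min-max problem of Nikaidô–Isoda type [11]. Chen, Mills, Zheng and Shaw [4] replaced the constraints by quadratic penalties of both signs. Their main result [4, Theorem 1.2] gives first order convergence of the stationary points and of the multiplier estimates. Our purpose is to prove it more simply.

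Penalizing a state equation is an old device in optimal control [2], and the rate of convergence for minimization problems was obtained by Polyak [13]. The proof in [4] follows Polyak. It adds the multipliers as unknowns, integrates by parts, inverts a six-by-six matrix of operators uniformly in the penalty parameters, and applies his lemma on nonlinear equations. (We have not seen the text of the later journal version [6].) The shortest general method known to us applies the implicit function theorem to the system for solution and multipliers [9], [3]. It also needs the linearized system to be invertible, and it gives only local uniqueness.

Our proof needs no adjoint equation, no duality theorem and no existence theorem for nonlinear equations. It rests on the observation that the hypotheses of [4] make the problem linear. So that nothing depends on how those hypotheses are read, we also treat non-quadratic costs in §2.

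The ingredients have precedents. Lemma 1.3 is a version of the classical fact that a Fréchet differentiable superposition operator on $L^2$ is affine; see [1]. Pedregal [12] uses the residual of a state equation as a variable. Van Leeuwen and Herrmann [10, §4] use a geometric series and the reduced Hessian for penalized least squares. Farrell, Neilan, Parker and Scott [8, §3] treat linear problems with a penalty of one sign by splitting off the kernel of the constraint. Our derivations of the multiplier are envelope arguments in the manner of Danskin [7]. What we add is their combination into a proof for games. No result of these papers is assumed.

We use the following notation. All spaces are real Hilbert spaces of functions on $[0,T]$.

- $A(t)$, $B_i(t)$ are bounded measurable matrices of sizes $n\times n$, $n\times m_i$, and $f\in L^2_n$.
- $H^1_{0n}=\{x\in H^1_n: x(0)=0\}$ and $U=\prod_{i=1}^N L^2_{m_i}$.
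- $y=(x,X)=(x,x^1,\dots,x^N)\in Y=[H^1_{0n}]^{N+1}$ and $w=(u,v)\in W=U\times U$.
- $z=(y,w)\in H=Y\times W$, $\;Z=[L^2_n]^{N+1}$ and $\bar H=Z\times W$.
- $(DE)=\dot x-Ax-\sum_j B_ju_j-f$ and $(DE)_i=\dot x^i-Ax^i-\sum_{j\ne i}B_ju_j-B_iv_i-f$.
- $c(z)=((DE),(DE)_1,\dots,(DE)_N)=\mathcal Ly-\mathcal Bw-(f,\dots,f)\in Z$. Here $\mathcal L$ applies $\frac{d}{dt}-A$ to each component and $\mathcal B$ collects the control terms.
- $V=\mathcal L^{-1}:Z\to Y$, which exists and is bounded by variation of constants.
- $S=V\mathcal B$, regarded as an operator from $W$ to $Z$.

In §1 we state and prove the penalty theorem. In §2 we extend it to costs that need not be quadratic.

## §1. The Penalty Theorem. Solution in Residual Coordinates.

The state of the game obeys $(DE)=0$, with the initial value normalized to $x(0)=0$, and player $i$ has the cost $J_i(x,u)$. Let $v^i$ be $u$ with its $i$-th component replaced by $v_i$. The min-max problem is

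$$
\inf_{\substack{(x,u)\\ (DE)=0}}\ \ \sup_{\substack{(X,v)\\ (DE)_i=0,\ 1\le i\le N}} J(z),\qquad J(z)=\sum_{i=1}^N\big[J_i(x,u)-J_i(x^i,v^i)\big]. \tag{1.1}
$$

For $\varepsilon_0,\dots,\varepsilon_N>0$ put $|\varepsilon|=\max_j\varepsilon_j$. Let $E=\frac12\operatorname{diag}(\varepsilon_0,-\varepsilon_1,\dots,-\varepsilon_N)$ act on $Z$, so that $\|E\|=|\varepsilon|/2$. The penalized functional on $H$ is

$$
J_\varepsilon=J+\frac1{\varepsilon_0}\|(DE)\|^2-\sum_{i=1}^N\frac1{\varepsilon_i}\|(DE)_i\|^2=J+\tfrac12\langle E^{-1}c,c\rangle. \tag{1.2}
$$

The assumptions are those of [4], with the same labels.

**(B1)** $J$ is strictly convex as a function of $(x,u)$ and strictly concave as a function of $(X,v)$.

**(B2)** Problem (1.1) has a solution $\hat z=(\hat y,\hat w)$. That is, $(\hat x,\hat u)$ attains the infimum and $(\hat X,\hat v)$ attains the corresponding supremum.

**(B3)** Each cost is an integral: $J_i(x,u)=\int_0^T h_i(x(t),u(t))\,dt$.

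**(B4)** $J$ is twice Fréchet differentiable, and for all $z_1,z_2,\phi,\psi\in H$,
$$\big|(J''(z_1)-J''(z_2))[\phi,\psi]\big|\le K_1\|z_1-z_2\|_{\bar H}\|\phi\|_{\bar H}\|\psi\|_{\bar H}.$$

**(B5)** At $\hat z$, the derivatives $\partial_x^2J$, $\partial_u^2J$, $-\partial_X^2J$, $-\partial_v^2J$ are bounded operators on the respective $L^2$ spaces and are positive definite, say $\ge mI$ with $m>0$. We write $\mathcal A=\operatorname{diag}(\partial_x^2J,\partial_X^2J)$ and $\mathcal M=\operatorname{diag}(\partial_u^2J,\partial_v^2J)$.

**(B6)** The $B_i$ are small enough for $R=\mathcal M+S^*\mathcal AS$ to be invertible on $W$.

**(B7)** The mixed second derivatives of $J$ among $x,u,X,v$ vanish at $\hat z$.

A *Lagrange multiplier* is an element $\hat p=(\hat p_0,\dots,\hat p_N)\in Z$ for which $J+\langle\hat p,c\rangle$ is stationary at $\hat z$, as in [4, (1.13)].

**Remark 1.1**

(i) The norm of $J''$ in (B4) is not named in [4]. We have written out the operator norm on $\bar H$, which is the one used there when Polyak's lemma is applied. The weaker reading, with the norm of bilinear forms on $H$, is covered by Theorem 2.1.

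(ii) No numerical threshold is given for (B6) in [4]. Ours holds whenever $\|\mathcal M^{-1}\|\,\|\mathcal A\|\,\|S\|^2<1$. The proof in [4] uses smallness to invert the operator [4, (1.24)] uniformly in $\varepsilon$. At $\varepsilon=0$ that operator is $R$, once the sign of the control terms in the last two rows of [4, (1.17)] is corrected. The threshold just given serves for either sign. See also Remark 1.4.

(iii) The $H^1$ regularity clauses attached to (B3) and (B5) in [4] are not needed, and we have omitted them.

**Theorem 1.2** *Assume (B1)–(B7). Then there is exactly one Lagrange multiplier $\hat p$. For all sufficiently small $|\varepsilon|$, the equation $J_\varepsilon'=0$ has exactly one solution $\hat z_\varepsilon$ in $H$, and*

$$
\text{(i)}\qquad \|\hat z_\varepsilon-\hat z\|_{\bar H}\le\|\hat z_\varepsilon-\hat z\|_H\le K_2\,|\varepsilon|\,\|\hat p\|,
$$

$$
\text{(ii)}\qquad \Big\|\frac2{\varepsilon_0}(DE)-\hat p_0\Big\|_{L^2_n}+\sum_{i=1}^N\Big\|\frac2{\varepsilon_i}(DE)_i+\hat p_i\Big\|_{L^2_n}\le K_3\,|\varepsilon|\,\|\hat p\|.
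$$

*The residuals are evaluated at $\hat z_\varepsilon$, and $K_2,K_3$ do not depend on $\varepsilon_0,\dots,\varepsilon_N$.*

We first show that there is no nonlinearity to deal with.

**Lemma 1.3** *Under (B3) and (B4), $J$ is a polynomial of degree at most two.*

**Proof:** All norms in this proof are those of $\bar H$. Put $\rho(z)=J(z)-J(0)-J'(0)z-\frac12J''(0)[z,z]$. Integrating (B4) along the segment from $0$ to $z$ gives

$$|\rho'(z)\phi|\le K_1\|z\|^2\|\phi\|,\qquad |\rho(z)|\le K_1\|z\|^3 .$$

The first bound shows that $\rho$ is continuous for the $\bar H$ norm.

If $z_1,\dots,z_k\in H$ have disjoint supports, (B3) gives $J(s\sum z_j)-J(0)=\sum\,(J(sz_j)-J(0))$ for all real $s$. Subtract from each side its Taylor polynomial of degree two in $s$, and set $s=1$. This yields $\rho(\sum z_j)=\sum\rho(z_j)$.

Given $z\in H$, cut $[0,T]$ into $k$ intervals, on each of which $\int|z|^2dt=\|z\|^2/k$. Let $0\le\chi_j\le1$ be smooth and supported inside the $j$-th interval. Then

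$$\Big|\rho\Big(\sum_j\chi_jz\Big)\Big|\le K_1\sum_j\|\chi_jz\|^3\le K_1k^{-1/2}\|z\|^3 .$$

Let $\sum\chi_j\to1$ almost everywhere, and then let $k\to\infty$. We get $\rho(z)=0$. □

**Proof of Theorem 1.2:** *Coordinates.* Take $a=w-\hat w\in W$ and $r=c(z)\in Z$ as the independent variables. Since $c(\hat z)=0$, this continuous affine change of variables has the continuous inverse

$$z=\hat z+\big(V(\mathcal Ba+r),\,a\big). \tag{1.3}$$

Write $F(a,r)=J(z)$. By (B7), $F_{aa}(0,0)=R$. By Lemma 1.3,

$$
F(a,r)=F(0,0)+\langle g,a\rangle-\langle\hat p,r\rangle+\tfrac12\langle Ra,a\rangle+\langle a,Gr\rangle+\tfrac12\langle Qr,r\rangle. \tag{1.4}
$$

This formula defines $g\in W$, $\hat p\in Z$ and bounded operators $G$ and $Q=Q^*$, none of which depends on $\varepsilon$.

*The multiplier.* Split $a=(\alpha,\beta)=(u-\hat u,v-\hat v)$ and put $\Phi(\alpha,\beta)=F(a,0)$. Assumption (B2) says that

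$$\Phi(0,0)=\sup_\beta\Phi(0,\beta)\le\sup_\beta\Phi(\alpha,\beta)\qquad\text{for all }\alpha\in U. \tag{1.5}$$

The equality shows that $g=(g_1,0)$. Since $v$ does not occur in $(DE)$, the $x$-component of $S(0,\beta)$ is zero. Hence (B5) gives

$$\langle R(0,\beta),(0,\beta)\rangle\le-m\|\beta\|^2. \tag{1.6}$$

It follows that $\langle Ra,a\rangle\le\|R\|\|\alpha\|^2+2\|R\|\|\alpha\|\|\beta\|-m\|\beta\|^2\le C\|\alpha\|^2$, with $C$ independent of $a$. The inequality in (1.5) now gives $0\le\langle g_1,\alpha\rangle+\frac C2\|\alpha\|^2$ for all $\alpha$, so $g=0$. Therefore $J+\langle p,c\rangle=F+\langle p,r\rangle$ is stationary at $\hat z$ if and only if $p=\hat p$.

*The penalized problem.* Since $J_\varepsilon=F+\frac12\langle E^{-1}r,r\rangle$, the equation $J_\varepsilon'=0$ reads

$$Ra+Gr=0,\qquad G^*a+Qr+E^{-1}r=\hat p .$$

Put $p=E^{-1}r$ and, using (B6), $D=Q-G^*R^{-1}G$. The two equations are equivalent to

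$$(I+DE)\,p=\hat p,\qquad r=Ep,\qquad a=-R^{-1}Gr. \tag{1.7}$$

If $|\varepsilon|\,\|D\|\le1$, then $\|DE\|\le\frac12$. So (1.7) has exactly one solution, with $p=\sum_{k\ge0}(-DE)^k\hat p$ and $\|p\|\le2\|\hat p\|$. Consequently

$$\|r\|\le|\varepsilon|\,\|\hat p\|,\qquad \|a\|\le\|R^{-1}G\|\,|\varepsilon|\,\|\hat p\|,\qquad \|p-\hat p\|=\|Dr\|\le\|D\|\,|\varepsilon|\,\|\hat p\|.$$

The first two bounds and (1.3) give (i). The components of $p$ are $\frac2{\varepsilon_0}(DE)$ and $-\frac2{\varepsilon_i}(DE)_i$, so the left side of (ii) is at most $\sqrt{N+1}\,\|p-\hat p\|$. The third bound therefore gives (ii). □

**Remark 1.4** In Theorem 1.2, (B6) may be replaced by uniqueness of the solution of (1.1), which [4] takes as part of its setting. Indeed, $S$ is compact because the embedding $Y\subset Z$ is compact, and $\mathcal M$ is invertible. If $R$ were not invertible, the Fredholm alternative would give $a_0\ne0$ with $Ra_0=0$. The proof that $g=0$ did not use (B6), so (1.4) would give $F(a+a_0,0)=F(a,0)$ for all $a$. Then $(a_0,0)$ would be a second solution of (1.1).

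## §2. Non-Quadratic Costs. The Same Rate by One Contraction.

Lemma 1.3 shows that (B3) and (B4) together exclude integrands such as $h_i=|x|^2+|x|^4+|u_i|^2$, although these give a smooth functional on $H$. It is remarked in [4, Remark 1.1] that both assumptions can be relaxed. We now drop them.

**Theorem 2.1** *Assume (B1), (B2) and (B5)–(B7), and let $J$ be of class $C^2$ near $\hat z$ in $H$. Then there is exactly one Lagrange multiplier $\hat p$. There is a neighborhood of $\hat z$ in $H$, independent of $\varepsilon$, in which $J_\varepsilon'=0$ has exactly one solution for all sufficiently small $|\varepsilon|$. This solution satisfies (i) and (ii).*

**Proof:** Keep the coordinates (1.3), write $q=(a,r)$, and put $g=F_a(0)$, $\hat p=-F_r(0)$, $G=F_{ar}(0)$. As before, $F_{aa}(0)=R$, relations (1.5) and (1.6) hold, and $g=(g_1,0)$.

*The multiplier.* As $s\downarrow0$, Taylor's formula gives, uniformly for $\|\beta\|\le s^2$,

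$$\Phi(-s^3g_1,\beta)=\Phi(0,0)-s^3\|g_1\|^2+\tfrac12\langle R(0,\beta),(0,\beta)\rangle+o(s^4).$$

By (1.6), for small $s$ the left side is smaller on the sphere $\|\beta\|=s^2$ than at $\beta=0$. It is concave in $\beta$ by (B1), so its supremum over $U$ equals its supremum over the ball. Thus (1.5) gives $0\le-s^3\|g_1\|^2+o(s^4)$, and $g=0$. As in §1, $\hat p$ is the unique multiplier.

*The penalized problem.* The equation $J_\varepsilon'=0$ reads $F_a=0$, $r=-EF_r$. Its solutions are the fixed points of

$$\Psi_\varepsilon(q)=\big(a-R^{-1}F_a(q),\ -EF_r(q)\big).$$

This map is defined at $\varepsilon=0$ too, and $\Psi_0'(0)q=(-R^{-1}Gr,0)$. Use the norm $\|q\|_*=\|a\|+\kappa\|r\|$ with $\kappa=1+4\|R^{-1}G\|$, so that $\|\Psi_0'(0)\|_*\le\frac14$.

The derivative $\Psi_\varepsilon'(q)$ is continuous in $(\varepsilon,q)$. Hence there is a fixed ball $\|q\|_*\le\delta$ on which $F''$ is bounded and $\|\Psi_\varepsilon'\|_*\le\frac12$ for all small $|\varepsilon|$. Also $\Psi_\varepsilon(0)=(0,E\hat p)$ has norm at most $\delta/2$ for small $|\varepsilon|$. So $\Psi_\varepsilon$ is a contraction of the ball into itself. By Banach's theorem it has exactly one fixed point $q_\varepsilon=(a_\varepsilon,r_\varepsilon)$ there, and

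$$\|q_\varepsilon\|_*\le2\|\Psi_\varepsilon(0)\|_*\le\kappa\,|\varepsilon|\,\|\hat p\|.$$

With (1.3), this is (i). Finally, $E^{-1}r_\varepsilon-\hat p=F_r(0)-F_r(q_\varepsilon)$ and $F_r$ is Lipschitz on the ball, which gives (ii). □

**Remark 2.2** Any point that satisfies (ii) and the $\bar H$ estimate in (i) has $a=O(|\varepsilon|)$ and $r=O(|\varepsilon|)$. It therefore lies in the ball above for small $|\varepsilon|$. So under the weaker reading of (B4) as well, $H$ contains exactly one stationary point obeying the estimates of [4, Theorem 1.2].

**Remark 2.3** The estimate in the norm of $H$ is derived in [4, Corollary 1.7] by a separate argument, for quadratic $J$ only, and it is the form used in the finite element bound [4, Theorem 2.4]. Here it follows from (1.3) in both theorems.

## REFERENCES

[1] J. Appell and P. P. Zabrejko, Nonlinear Superposition Operators, Cambridge University Press, Cambridge, 1990.

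[2] A. V. Balakrishnan, On a new computing technique in optimal control, SIAM J. Control 6 (1968), 149–173.

[3] D. P. Bertsekas, Constrained Optimization and Lagrange Multiplier Methods, Academic Press, New York, 1982.

[4] G. Chen, W. H. Mills, Q. Zheng and W.-H. Shaw, N-person differential games, Part II: The penalty method, NASA Contractor Report 166111, ICASE, April 1983.

[5] G. Chen and Q. Zheng, N-person differential games, Part I: Duality-finite element methods, NASA Contractor Report 166110, ICASE, April 1983.

[6] G. Chen et al., Minimax methods for open-loop equilibria in N-person differential games, Parts II and III, J. Comput. Math. 10 (1992).

[7] J. M. Danskin, The theory of max-min, with applications, SIAM J. Appl. Math. 14 (1966), 641–664.

[8] P. E. Farrell, M. Neilan, C. Parker and L. R. Scott, On the convergence of iterated penalty methods for structure-preserving discretizations of saddle point problems, arXiv:2605.27069, 2026.

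[9] A. V. Fiacco and G. P. McCormick, Nonlinear Programming: Sequential Unconstrained Minimization Techniques, Wiley, New York, 1968.

[10] T. van Leeuwen and F. J. Herrmann, A penalty method for PDE-constrained optimization in inverse problems, arXiv:1504.02249, 2015.

[11] H. Nikaidô and K. Isoda, Note on non-cooperative convex games, Pacific J. Math. 5 (1955), 807–815.

[12] P. Pedregal, On a variant of Tykhonov regularization in optimal control under PDEs, arXiv:1803.09096, 2018.

[13] B. T. Polyak, The rate of convergence of the penalty function method, Zh. Vychisl. Mat. Mat. Fiz. 11 (1971), 3–11; English translation in USSR Comput. Math. Math. Phys. 11 (1971), no. 1, 1–12.
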